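\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\Mudag}{\texttt{Mudag}}
\newcommand{\PMudag}{\texttt{ProxMudag}}

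\title{A Short Proof for Multi-Consensus Decentralized\\ Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the decentralized minimization of a strongly convex average of smooth, possibly non-convex functions, plus a convex regularizer.
Ye, Luo, Zhou and Zhang showed that their algorithms \Mudag{} and \PMudag{} solve this problem with optimal computation and near optimal communication, measured by the global condition number.
We give one short, self-contained proof for both algorithms.
It keeps their step sizes and their convergence rate, and it needs fewer consensus rounds.
The idea is to regard each agent as taking an inexact Nesterov step from the network average.
The resulting Lyapunov function bounds the iterates of all the agents, so the analysis reduces to one scalar recursion and a direct induction.
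\end{abstract}

\noindent\textbf{Keywords:} decentralized optimization, Nesterov's acceleration, multi-consensus, gradient tracking, inexact proximal gradient

\section{Introduction}

We study a connected, undirected network of $m$ agents, in which agent $i$ knows a function $f_i$ and can exchange vectors with its neighbors.
Together the agents must solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d} h(x)= f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Here $f$ is $L$-smooth and $\mu$-strongly convex, and $r$ is convex.
Each $f_i$ is $M$-smooth but need not be convex.

Let $\kappa_g=L/\mu$, and let $1-\lambda_2(W)$ be the spectral gap of the network.
The main result of \citet{ye2023} is that accuracy $\epsilon$ can be reached with
\begin{equation}\label{eq:complexity}
T=\cO\Big(\sqrt{\kappa_g}\,\log\frac1\epsilon\Big)
\qquad\text{and}\qquad
Q=\cO\bigg(\sqrt{\frac{\kappa_g}{1-\lambda_2(W)}}\,\log\frac{2M\kappa_g}{L}\,\log\frac1\epsilon\bigg)
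\end{equation}
gradient evaluations per agent and communication rounds, respectively.
(The factor $2$ only keeps the logarithm positive.)
They prove this for \Mudag{} when $r=0$, and for \PMudag{} in general.

Their Lyapunov function sees only the average iterate, so the disagreement among the agents has to be controlled separately.
They couple three consensus errors through a $3\times3$ matrix, locate its Perron root using the characteristic polynomial, estimate the Perron vector, and sum the resulting convolution.
This is done once for each algorithm, and the composite case needs further estimates on generalized gradients.
The whole argument uses twenty lemmas.

This paper makes the following contributions.
\begin{enumerate}
\item We prove the results for \Mudag{} and \PMudag{} together, with three short lemmas and one induction.
Our Lyapunov function bounds the distance of the whole network to the optimum, and hence the disagreement before each consensus step.
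No matrix recursion or generalized gradient is needed.
\item We recover the original guarantees under weaker conditions.
Both algorithms may use any step size up to $1/L$.
With the original step sizes, consensus accuracy of order $(L/M)^2\kappa_g^{-1}$ suffices, in place of $(L/M)^4\kappa_g^{-3}$ for \Mudag{} and $(L/M)^6\kappa_g^{-3/2}$ for \PMudag.
\item We use only elementary convexity and linear algebra.
In particular, we prove the estimates that we need for Nesterov's method and for accelerated averaging.
\end{enumerate}

\section{Related Work}

The closest work is that of \citet{ye2023} and its conference version \citep{ye2020}.
The algorithms and the bounds \eqref{eq:complexity} are theirs.
So is the insight that gradient tracking \citep{xu2015,dilorenzo2016} with multi-consensus imitates the centralized method.
Later variance-reduced variants are also analyzed through linear systems of error inequalities \citep{pmgt2020,liu2024}.

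The view of a multi-consensus method as an inexact centralized one goes back to \citet{chen2012} and \citet{jakovetic2014}, who apply it to the average iterate.
\citet{rogozin2023} give a compact analysis of this kind for strongly convex composite problems.
It assumes convex $f_i$, and its number of consensus rounds per iteration grows with $\log(1/\epsilon)$, so it does not yield \eqref{eq:complexity}.
\citet{tian2021} and \citet{cao2025} instead accelerate an outer proximal loop around a decentralized inner solver, whose convergence needs its own proof.
Table~\ref{tab} compares these routes.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lccl}
\toprule
Analysis & $Q$ linear in $\log\frac1\epsilon$ & Non-convex $f_i$ & Main tools\\
\midrule
\citet{rogozin2023} & No & No & inexact model, auxiliary trajectory\\
\citet{cao2025} & Yes & No & inexact estimating sequences, inner solver\\
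\citet{ye2023} & Yes & Yes & two $3\times3$ systems, Perron--Frobenius theory\\
This paper & Yes & Yes & one scalar recursion\\
\bottomrule
\end{tabular}
\caption{Analyses of accelerated decentralized methods for Problem~\eqref{eq:prob}.}\label{tab}
\end{table}

Several of our ingredients are known.
Lemma~\ref{lem:step} is the classical potential argument for acceleration \citep{nesterov2018,beck2009}, and we carry errors through it in the manner of \citet{schmidt2011}.
Potentials summed over the agents appear in \citet{sun2019} and \citet{tian2021}.
Comparing all errors with one geometric sequence is the idea of the small-gain analysis of \citet{nedic2017}.
What we add is to start every agent's step from the common average while measuring progress at the agent's own new iterate.
This is what removes the coupled system.

Lower bounds for decentralized optimization were established by \citet{scaman2017}.
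\citet{kovalev2026} announced that the factor $\log(M/L)$ in \eqref{eq:complexity} is necessary; see the account in \citet{yarmoshik2026}, who treat time-varying networks.
The latter paper lists \eqref{eq:complexity} as the best known bound for static networks and the removal of $\log\kappa_g$ as open.
We do not address that question.

\section{Preliminaries}\label{sec:prelim}

The local variables are the rows $\xb^{(1)},\dots,\xb^{(m)}$ of a matrix $\xb\in\RR^{m\times d}$, and $\bar x$ denotes their average.
We write $\one x$ for the matrix whose rows all equal $x$, and $\nabla F(\xb)$ for the matrix with rows $\nabla f_i(\xb^{(i)})$.
For matrices we use the \emph{normalized} inner product and norm
\[
\ip{\xb,\yb}=\frac1m\sum_{i=1}^m\big\langle\xb^{(i)},\yb^{(i)}\big\rangle,
\qquad \norm{\xb}^2=\frac1m\norm{\xb}_F^2 .
\]
The map $\Pi\xb=\xb-\one\bar x$ is an orthogonal projection, and $\norm{\xb}^2=\norm{\bar x}^2+\norm{\Pi\xb}^2$.

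The following assumptions hold throughout, with $0<\mu\le L\le M$.
\begin{itemize}
\item For all $x,y$, we have $\frac\mu2\norm{x-y}^2\le f(x)-f(y)-\ip{\nabla f(y),x-y}\le\frac L2\norm{x-y}^2$.
\item Each $\nabla f_i$ is $M$-Lipschitz, so $\norm{\nabla F(\xb)-\nabla F(\yb)}\le M\norm{\xb-\yb}$.
This is the sense in which \citet[Appendix~A]{ye2023} use $M$-smoothness.
\item The function $r$ is proper, closed and convex, and the starting point $x_0$ lies in $\dom r$.
\item The weight matrix $W$ is symmetric, with $W_{ij}=0$ for distinct non-adjacent agents.
It satisfies $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}(\one)$.
Its second largest eigenvalue is $\lambda_2(W)<1$.
\end{itemize}
Let $x^*$ be the minimizer of $h$.
For a step size $\eta>0$, let
\[
\prox(w)=\operatorname*{argmin}_{x}\Big\{r(x)+\frac1{2\eta}\norm{x-w}^2\Big\}.
\]
This map is non-expansive, and we apply it to matrices row by row.

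Averaging is done by the accelerated iteration of \citet{liu2011}.
We define $\mathrm{FastMix}(\xb,K)=\xb^K$, where $\xb^{-1}=\xb^0=\xb$ and
\[
\xb^{k+1}=(1+\eta_w)W\xb^k-\eta_w\xb^{k-1},\qquad \eta_w=\frac1{1+\sqrt{1-\lambda_2^2(W)}} .
\]
One call costs $K$ communication rounds.
The next estimate is known with $\sqrt{14}$ in place of $\sqrt2$ \citep{song2021}.
Appendix~\ref{app:mix} gives a direct proof.

\begin{proposition}\label{prop:mix}
Let $0<\rho\le1$, and let $K$ be an integer with
\begin{equation}\label{eq:K}
K\ge\frac{3}{\sqrt{1-\lambda_2(W)}}\log\frac{\sqrt2}{\rho}.
\end{equation}
Then $P=\mathrm{FastMix}(\cdot,K)$ is linear, preserves averages, and satisfies $\norm{\Pi P\xb}\le\rho\norm{\Pi\xb}$.
In particular, $P\one x=\one x$ and $\norm{P\xb}\le\norm{\xb}$.
\end{proposition}

\section{Multi-Consensus Decentralized Accelerated Gradient Descent}

We first recall the two algorithms and put them in a common form.
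We then state the convergence theorem.

\subsection{Algorithms and Main Ideas}

Fix $0<\eta\le1/L$, and set
\[
\alpha=\sqrt{\mu\eta}\in(0,1],\qquad \beta=\frac{1-\alpha}{1+\alpha}\in[0,1),\qquad \gamma=1+\eta M .
\]
Both algorithms start from $\xb_{-1}=\xb_0=\yb_0=\one x_0$ and use the extrapolation
$\hat\xb_t=\xb_t+\beta(\xb_t-\xb_{t-1})$.

\Mudag{} applies when $r=0$, so that $\prox$ is the identity.
It sets $\xb_1=P(\yb_0-\eta\nabla F(\yb_0))$ and, for $t\ge1$,
\[
\yb_t=\hat\xb_t,\qquad
\xb_{t+1}=P\Big(\xb_t+\yb_t-\yb_{t-1}-\eta\big(\nabla F(\yb_t)-\nabla F(\yb_{t-1})\big)\Big).
\]
\PMudag{} sets $\xb_{t+1}=\prox(\yb_t-\eta\bs_t)$ for $t\ge0$, where $\bs_0=\nabla F(\yb_0)$ and, for $t\ge1$,
\[
\yb_t=P\hat\xb_t,\qquad
\bs_t=P\big(\bs_{t-1}+\nabla F(\yb_t)-\nabla F(\yb_{t-1})\big).
\]
To treat them together, we define $G$, $\ub_t$ and $\wb_t$ as follows.
The last column records the resulting initial value.
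\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $G(\yb)$ & $\ub_t$ & $\wb_t$ & $\ub_0$\\
\midrule
\Mudag & $\yb-\eta\nabla F(\yb)$ & $\xb_{t+1}$ & $\ub_t$ & $PG(\yb_0)$\\
\PMudag & $-\eta\nabla F(\yb)$ & $-\eta\bs_t$ & $\yb_t+\ub_t$ & $G(\yb_0)$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $G$ is $\gamma$-Lipschitz, $\xb_{t+1}=\prox(\wb_t)$, and
\begin{equation}\label{eq:track}
\ub_t=P\big(\ub_{t-1}+G(\yb_t)-G(\yb_{t-1})\big)\qquad(t\ge1).
\end{equation}

The proof runs as follows.
Each row of $\xb_{t+1}$ is a centralized Nesterov step from the averages $\bar x_t,\bar x_{t-1}$, taken with an error.
Suppose that the iterates so far lie within a geometrically decreasing distance $B_t$ of $\one x^*$.
Then every input of $P$ is within $\cO(\gamma B_t)$ of consensus, and every output is within $\cO(\rho\gamma B_t)$.
The error in the step is therefore $\cO(\rho\gamma^2B_t)$.
Nesterov's method tolerates an error that is a small multiple of $\alpha^2B_t$.
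So if $\rho$ is a small multiple of $\alpha^2/\gamma^2$, the next iterate lies within $B_{t+1}$ of $\one x^*$.

\subsection{Main Results}

The heterogeneity at the starting point enters through
\[
\zeta^2=\frac1m\sum_{i=1}^m\norm{\nabla f_i(x_0)-\nabla f(x_0)}^2=\norm{\Pi\nabla F(\yb_0)}^2 .
\]

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/L$, and let $K$ satisfy \eqref{eq:K} with
\[
0<\rho\le\rho_*:=\frac{\alpha^2}{720\gamma^2}.
\]
Then for every $T\ge0$, the iterates of both algorithms satisfy
\begin{equation}\label{eq:main}
\frac1m\sum_{i=1}^m h(\xb_T^{(i)})-h(x^*)
\le\Big(1-\frac\alpha2\Big)^T\Big(h(x_0)-h(x^*)+\frac\mu2\norm{x_0-x^*}^2+C\zeta^2\Big).
\end{equation}
Here $C=2c^2\eta$, with $c=\rho/\rho_*$ for \Mudag{} and $c=1$ for \PMudag.
The same bound holds for $h(\bar x_T)-h(x^*)$ and for $\frac\mu2\norm{\xb_T-\one x^*}^2$.
\end{theorem}

The two main theorems of \citet[Section~4.2]{ye2023} follow by substituting their parameters.

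\begin{corollary}\label{cor}
Let $K=\Big\lceil\frac{\sqrt2}{\sqrt2-1}\,\frac{\log(\sqrt{14}/\rho)}{\sqrt{1-\lambda_2(W)}}\Big\rceil$.
The conclusions of Theorem~\ref{thm:main} hold
\begin{enumerate}
\item[(a)] for \Mudag{} with $\eta=\frac1L$, $\ \rho\le\frac{1}{4^3\cdot9\cdot288}\big(\frac LM\big)^4\kappa_g^{-3}$ and $C=\frac{\mu}{288M^2}$;
\item[(b)] for \PMudag{} with $\eta=\frac1{2L}$, $\ \rho\le\frac1{5.5\cdot10^8}\big(\frac LM\big)^6\kappa_g^{-3/2}$ and $C=\frac{13}{L}$.
\end{enumerate}
With $\rho$ equal to its upper bound, both algorithms reach $h(\bar x_T)-h(x^*)\le\epsilon$ and $\norm{\xb_T-\one x^*}_F^2\le2m\epsilon/\mu$ within the complexities \eqref{eq:complexity}.
\end{corollary}

\begin{proof}
This $K$ satisfies \eqref{eq:K}.
We have $\gamma\le2M/L$ in (a) and $\gamma\le3M/(2L)$ in (b), so in both cases
$\rho_*\ge\frac1{3240}(L/M)^2\kappa_g^{-1}\ge\rho$.
In (a) this gives $c\le\frac1{50}(L/M)\kappa_g^{-1/2}$, so $2c^2\eta\le\mu/(1250M^2)$.
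In (b) we have $2c^2\eta=1/L$.

Let $\Delta$ be the last factor in \eqref{eq:main}, which \eqref{eq:complexity} treats as a constant.
Any $T\ge\frac2\alpha\log\frac\Delta\epsilon$ gives accuracy $\epsilon$.
Each iteration uses one new gradient per agent and at most $2K$ communication rounds.
\end{proof}

\begin{remark}\label{rem:typo}
The values of $C$ in Corollary~\ref{cor} are those obtained in the proofs of \citet{ye2023}.
Their theorem statements print $\mu/288$ and $52L$, omitting the factors $M^{-2}$ and $\eta^2$ contained in their $\norm{\mathbf z_0}^2$.
The printed bounds follow from Corollary~\ref{cor} when $M\ge1$ and $L\ge1/2$, respectively.
They are not scale invariant and cannot hold in general; see Appendix~\ref{app:scale}.
This misprint affects neither the rate nor \eqref{eq:complexity}.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Both algorithms commute with translations, because $P\one x=\one x$.
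We may therefore assume that $x^*=0$ and $h(x^*)=0$.
Strong convexity then gives $h(x)\ge\frac\mu2\norm{x}^2$.

We define Nesterov's potential $\phi$ and our Lyapunov function $E_t\ge0$ by
\[
\phi(x,x')=\frac2\mu h(x)+\Big\|x'+\frac{x-x'}\alpha\Big\|^2,
\qquad
E_t^2=\frac1m\sum_{i=1}^m\phi\big(\xb_t^{(i)},\bar x_{t-1}\big).
\]
Note that each agent's \emph{own} iterate is paired with the previous \emph{average}.
Since $\phi$ is convex in $x$ and $\phi(x,x')\ge\norm{x}^2$, we have
\begin{equation}\label{eq:dominate}
\phi(\bar x_t,\bar x_{t-1})\le E_t^2\qquad\text{and}\qquad\norm{\xb_t}\le E_t .
\end{equation}

The first lemma says that all agents take the same centralized step, up to an error.

\begin{lemma}\label{lem:error}
For $t\ge0$ we have $\bar y_t=\bar x_t+\beta(\bar x_t-\bar x_{t-1})$ and
\[
\xb_{t+1}=\prox\big(\one(\bar y_t-\eta\nabla f(\bar y_t))+\eb_t\big),
\qquad\text{where}\quad
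\norm{\eb_t}\le\norm{\Pi\ub_t}+\gamma\norm{\Pi\yb_t}
\]
and $\eb_0=\Pi\ub_0$.
\end{lemma}

\begin{proof}
The map $P$ preserves averages.
This gives the formula for $\bar y_t$.
It also shows, by induction on \eqref{eq:track}, that $\ub_t$ and $G(\yb_t)$ have the same average.
Hence $\wb_t$ has the same average as $\yb_t-\eta\nabla F(\yb_t)$.

Put $\eb_t=\wb_t-\one(\bar y_t-\eta\nabla f(\bar y_t))$.
Then $\bar e_t$ is the average of $\eta(\nabla F(\one\bar y_t)-\nabla F(\yb_t))$, and $\Pi\eb_t=\Pi\wb_t$.
Therefore
\[
\norm{\bar e_t}\le\eta M\norm{\Pi\yb_t}
\qquad\text{and}\qquad
\norm{\Pi\eb_t}\le\norm{\Pi\ub_t}+\norm{\Pi\yb_t},
\]
and adding these gives the bound.
Finally, $\Pi\yb_0=0$ implies $\bar e_0=0$ and $\Pi\eb_0=\Pi\ub_0$.
\end{proof}

The second lemma concerns one inexact Nesterov step in $\RR^d$ and does not involve the network.
It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
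Let $x\in\dom r$ and $x',e\in\RR^d$. Put
\[
y=x+\beta(x-x'),\qquad x^+=\prox(y-\eta\nabla f(y)+e),\qquad v^+=x+\frac{x^+-x}\alpha .
\]
Then $\phi(x^+,x)\le(1-\alpha)\phi(x,x')+\frac2\alpha\ip{e,v^+}$.
\end{lemma}

Averaging this inequality over the agents gives the scalar recursion.

\begin{lemma}\label{lem:rec}
For $t\ge0$,
\begin{equation}\label{eq:rec}
E_{t+1}\le\Big(1-\frac\alpha2\Big)E_t+\frac2\alpha\norm{\eb_t}.
\end{equation}
Moreover, $E_1^2\le(1-\alpha)E_0^2+2\norm{\eb_0}^2/\alpha^2$.
\end{lemma}

\begin{proof}
Let $\vb=\one\bar x_t+(\xb_{t+1}-\one\bar x_t)/\alpha$, so that $\norm{\vb}\le E_{t+1}$.
Apply Lemma~\ref{lem:step} with $(x,x',e)=(\bar x_t,\bar x_{t-1},\eb_t^{(i)})$.
By Lemma~\ref{lem:error}, this choice gives $x^+=\xb_{t+1}^{(i)}$.
Averaging over $i$ and using \eqref{eq:dominate}, we get
\[
E_{t+1}^2\le(1-\alpha)E_t^2+\frac2\alpha\ip{\eb_t,\vb}
\le\Big(1-\frac\alpha2\Big)^2E_t^2+\frac2\alpha\norm{\eb_t}E_{t+1}.
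\]
For non-negative numbers, $E^2\le a^2+bE$ implies $E\le a+b$.
This proves \eqref{eq:rec}.

For $t=0$, the matrix $\eb_0=\Pi\ub_0$ is orthogonal to every matrix with equal rows.
Since $\prox$ is non-expansive,
\[
\alpha\ip{\eb_0,\vb}=\ip{\eb_0,\ \xb_1-\one\prox(x_0-\eta\nabla f(x_0))}\le\norm{\eb_0}^2 .
\]
Substituting this into the first inequality above gives the bound on $E_1$.
\end{proof}

It remains to check that the errors stay small.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\sigma=c\eta\zeta$, and define
\[
B_t=\Big(1-\frac\alpha2\Big)^{t/2}\Big(E_0^2+\frac{4\sigma^2}{\alpha^2}\Big)^{1/2}\qquad(t\ge-1).
\]
Since $\alpha\le1$, we have $B_{t-1}\le\sqrt2B_t$, $\ (1-\frac\alpha3)B_t\le B_{t+1}$, and $\sigma\le B_1\le B_0$.
We show by induction that
\begin{equation}\label{eq:ind}
E_t\le B_t\qquad\text{and}\qquad\norm{\Pi\ub_{t-1}}\le B_t\qquad(t\ge1).
\end{equation}

For \PMudag{} we have $\norm{\Pi\ub_0}=\sigma$, and for \Mudag{} we have
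\begin{equation}\label{eq:init}
\norm{\Pi\ub_0}\le\rho\eta\zeta=\rho_*\sigma .
\end{equation}
In both cases $\norm{\eb_0}=\norm{\Pi\ub_0}\le\sigma\le B_1$, and Lemma~\ref{lem:rec} gives
$E_1^2\le(1-\alpha)E_0^2+2\sigma^2/\alpha^2\le B_1^2$.
So \eqref{eq:ind} holds for $t=1$.
Assume now that it holds for $1,\dots,t$.

\emph{Before mixing.}
By \eqref{eq:dominate}, together with $E_0\le B_0$ and $\xb_{-1}=\xb_0$, we have $\norm{\xb_k}\le B_k$ for $-1\le k\le t$.
Hence
\[
\norm{\yb_k}\le\norm{\hat\xb_k}\le2B_k+B_{k-1}\le(2+\sqrt2)B_k\qquad(0\le k\le t).
\]
It follows that $\norm{\yb_k-\yb_{k-1}}\le(1+\sqrt2)(2+\sqrt2)B_k\le9B_k$ for $1\le k\le t$.

\emph{After mixing.}
By \eqref{eq:track} and Proposition~\ref{prop:mix},
\begin{equation}\label{eq:u}
\norm{\Pi\ub_k}\le\rho\big(\norm{\Pi\ub_{k-1}}+\gamma\norm{\yb_k-\yb_{k-1}}\big)\le10\gamma\rho_*B_k\qquad(1\le k\le t).
\end{equation}
We also have
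\begin{equation}\label{eq:y}
\norm{\Pi\yb_t}\le50\gamma\rho_*B_t .
\end{equation}
For \PMudag, this follows from $\norm{\Pi\yb_t}\le\rho\norm{\hat\xb_t}$.
For \Mudag, we have $\Pi\xb_0=0$ and $\xb_k=\ub_{k-1}$ for $k\ge1$.
So \eqref{eq:init} and \eqref{eq:u} give $\norm{\Pi\xb_k}\le10\gamma\rho_*B_{k-1}$ for $0\le k\le t$, and
\[
\norm{\Pi\yb_t}\le2\norm{\Pi\xb_t}+\norm{\Pi\xb_{t-1}}\le10\gamma\rho_*(2\sqrt2+2)B_t\le50\gamma\rho_*B_t .
\]

\emph{The next step.}
Lemma~\ref{lem:error}, \eqref{eq:u} and \eqref{eq:y} give $\norm{\eb_t}\le60\gamma^2\rho_*B_t=\alpha^2B_t/12$.
By \eqref{eq:rec},
\[
E_{t+1}\le\Big(1-\frac\alpha2+\frac\alpha6\Big)B_t=\Big(1-\frac\alpha3\Big)B_t\le B_{t+1}.
\]
Also $\norm{\Pi\ub_t}\le B_t/72\le B_{t+1}$ by \eqref{eq:u}.
This completes the induction.

For every $T\ge0$ we now have $\frac1m\sum_ih(\xb_T^{(i)})\le\frac\mu2E_T^2\le\frac\mu2B_T^2$.
This is \eqref{eq:main}, because $\frac\mu2E_0^2=h(x_0)+\frac\mu2\norm{x_0}^2$ and $2\mu\sigma^2/\alpha^2=2c^2\eta\zeta^2$.
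The last two claims follow from Jensen's inequality and from $h(x)\ge\frac\mu2\norm{x}^2$.
\end{proof}

\section{Conclusion}

The guarantees for \Mudag{} and \PMudag{} follow from a single inequality for an inexact Nesterov step, applied to each agent.
The Lyapunov function that comes out of it already bounds the disagreement in the network, so triangle inequalities suffice for the consensus errors.
The network enters only through Proposition~\ref{prop:mix}.
The proof therefore applies unchanged to any linear averaging routine with the properties stated there.

\appendix

\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

Write $s=\sqrt{1-\lambda_2^2(W)}\in(0,1]$, so that $\eta_w=1/(1+s)$.
We have $P=p_K(W)$, where the polynomials $p_k=p_k(\lambda)$ are given by
\[
p_{-1}=p_0=1,\qquad p_{k+1}=bp_k-\eta_wp_{k-1},\qquad b=(1+\eta_w)\lambda .
\]
Since $p_K(1)=1$ and $\one^\top W=\one^\top$, the map $P$ preserves averages.
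Since $W$ is symmetric, it remains to show that $|p_K(\lambda)|\le\rho$ for $0\le\lambda\le\lambda_2(W)$.

Let $D_k=p_k^2-bp_kp_{k-1}+\eta_wp_{k-1}^2$.
The recurrence gives $D_{k+1}=\eta_w(p_k^2-p_{k+1}p_{k-1})=\eta_wD_k$, and $D_0=(1+\eta_w)(1-\lambda)$.
Because $\lambda\le\sqrt{1-s^2}\le1-s^2/2$, we have
\[
\frac{b^2}{4\eta_w}=\lambda^2\Big(1+\frac{s^2}{4(1+s)}\Big)\le\lambda\Big(1-\frac{s^2}2\Big)\Big(1+\frac{s^2}4\Big)\le\lambda .
\]
Completing the square in $p_{K-1}$ now yields
\[
(1-\lambda)p_K^2\le\Big(1-\frac{b^2}{4\eta_w}\Big)p_K^2\le D_K\le2(1-\lambda)(1+s)^{-K}.
\]
Finally, $1+s\ge2^s\ge e^{2s/3}$ and $s\ge\sqrt{1-\lambda_2(W)}$.
So \eqref{eq:K} gives $p_K^2\le2e^{-2sK/3}\le\rho^2$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $z=(1-\alpha)x$ and $v=x'+(x-x')/\alpha$.
Since $(1+\alpha)y=x+\alpha v$, we have
\begin{equation}\label{eq:ids}
x^+-z=\alpha v^+\qquad\text{and}\qquad y-z=\alpha\,\frac{v+\alpha x}{1+\alpha}.
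\end{equation}
The optimality condition for $\prox$ says that $\frac1\eta(y-x^++e)-\nabla f(y)\in\partial r(x^+)$.
This gives the first inequality below.
The second combines the upper bound on $f(x^+)$ and the lower bound on $f(z)$, both taken at $y$, with $L\le1/\eta$:
\begin{align*}
r(x^+)&\le r(z)+\Big\langle\frac{y-x^++e}\eta-\nabla f(y),\ x^+-z\Big\rangle,\\
f(x^+)&\le f(z)+\ip{\nabla f(y),x^+-z}+\frac1{2\eta}\norm{y-x^+}^2-\frac\mu2\norm{y-z}^2 .
\end{align*}
Add them, multiply by $2\eta$, and use
$2\ip{y-x^+,x^+-z}+\norm{y-x^+}^2=\norm{y-z}^2-\norm{x^+-z}^2$.
The result is
\[
2\eta h(x^+)+\norm{x^+-z}^2\le2\eta h(z)+(1-\alpha^2)\norm{y-z}^2+2\ip{e,x^+-z}.
\]
Dividing by $\alpha^2=\mu\eta$ and using \eqref{eq:ids}, we obtain
\[
\phi(x^+,x)\le\frac2\mu h(z)+(1-\alpha^2)\Big\|\frac{v+\alpha x}{1+\alpha}\Big\|^2+\frac2\alpha\ip{e,v^+}.
\]
Strong convexity of $h$ on the segment from $x$ to $x^*=0$, and convexity of $\norm{\cdot}^2$, give
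\begin{align*}
\frac2\mu h(z)&\le(1-\alpha)\Big(\frac2\mu h(x)-\alpha\norm{x}^2\Big),\\
(1-\alpha^2)\Big\|\frac{v+\alpha x}{1+\alpha}\Big\|^2&\le(1-\alpha)\big(\norm{v}^2+\alpha\norm{x}^2\big).
\end{align*}
The two right-hand sides add up to $(1-\alpha)\phi(x,x')$. \qed

\section{An Example for Remark~\ref{rem:typo}}\label{app:scale}

This example is not used in the proof.
Take $m=2$, $d=1$, $W=\frac12\one\one^\top$, $f_1(x)=a(x^2+x)$ and $f_2(x)=-ax$, where $a>0$.
Start from $x_0=x^*=0$.
Then $L=\mu=\zeta=a$ and $M=2a$, so the admissible values of $\rho$ and $K$ do not depend on $a$.

\Mudag{} gives $\yb_1=(-p,p)^\top$ with $p=(-1/2)^{\lceil K/2\rceil}$, and hence $\bar x_2=p$ and $h(\bar x_2)=ap^2/2$.
With $r(x)=a\max\{x,0\}$, \PMudag{} gives $\xb_1=(-1/2,0)^\top$, and hence $h(\bar x_1)=a/32$.
The printed constants would bound these two values by $a^3/288$ and $52a^3$.
Both bounds fail for small $a$.

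\end{document}
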